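\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem*{mainintro}{Theorem \ref{Thm:main} (informal)}
\newtheorem*{uniqintro}{Theorem \ref{Thm:unique} (informal)}
\newtheorem*{rigintro}{Theorem \ref{Thm:rigidity} (informal)}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Not}[Thm]{Notation}
\newtheorem{Ex}[Thm]{Example}
\newtheorem{Rem}[Thm]{Remark}

\newcommand{\cl}{\operatorname{cl}}
\newcommand{\loc}{\operatorname{loc}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Aff}{\operatorname{Aff}}
\newcommand{\Fr}{\operatorname{Fr}}
\newcommand{\Ga}{\mathbb{G}_a}
\newcommand{\Gm}{\mathbb{G}_m}
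\newcommand{\NN}{\mathbb{N}}
\newcommand{\detM}{\mathbf{D}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\frakS}{\mathfrak{S}}

\begin{document}
\title{Algebraic Realizations of Determinantal and Rigidity Matroids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We classify the algebraic realizations of the determinantal matroid of $(m\times n)$-matrices of rank $r$, for $r\ge 2$ and $m,n\ge r+2$, over an algebraically closed field of any characteristic. Up to an algebraic change of each single coordinate, a realization is either (a) a subgroup of a power of a one-dimensional algebraic group, or (b) the tangent cone of the determinantal variety at a matrix of rank less than $r$; the zero matrix gives the variety itself. The realization is not assumed to have any symmetry, and only the rank and the rectangular circuits of the matroid are used.

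For (b) we also find all coordinate changes between realizations. In characteristic zero this identifies their equivalence classes with torus orbits in products of Grassmannians.

As an application, in characteristic zero and dimension $d\ge4$, every algebraic realization of the generic rigidity matroid becomes, after deleting a number of vertices depending only on $d$, either a subgroup or a generalized Gram matrix of points on quadrics.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Realizations of Algebraic Matroids}

An irreducible variety $\calX\subseteq K^E$ defines a matroid on $E$, which records the sets of coordinates that satisfy a polynomial relation. Kir\'aly, Rosen and Theran~\cite{KRT} studied such matroids in the presence of graph symmetry, guided by two examples: the \emph{determinantal matroid} $\detM(m\times n,r)$ of matrices of rank at most $r$, and the \emph{rigidity matroid} of the Cayley--Menger variety. They showed that several features of these varieties follow from the matroid alone. They also defined the realization space of an algebraic matroid, named the description of all realizations as an unsolved problem, and proposed to study these spaces for matroids with symmetry~\cite[Section~2]{KRT}. We take up this problem for their two examples:
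\begin{center}
\emph{To what extent does the \textbf{matroid} determine the \textbf{variety}?}
\end{center}
Replacing a coordinate $x_e$ by a non-constant algebraic function of $x_e$ never changes the matroid, so we regard realizations which differ in this way as \emph{equivalent}. Even then, the matroid may say very little. For instance, $\detM((r+1)\times(r+1),r)$ is a single circuit, and it is realized by every irreducible hypersurface whose equation involves all variables.

\subsection{Tangent Cones and Groups}

One more row and one more column change the picture. Two sources of realizations remain.

The first is linear algebra. If $A$ is the additive group, the multiplicative group or an elliptic curve, then a connected subgroup of $A^E$ has an algebraic matroid. Such \emph{group-linear} realizations amount to linear representations over the skew field of fractions of $\operatorname{End}A$, see~\cite{BCD}.

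The second is degeneration. For subspaces $P\subseteq K^m$ and $Q\subseteq K^n$, put
\begin{equation}\label{eq:X}
\calX_s(P,Q):=\{\text{matrices of rank}\le s\}+P\otimes K^n+K^m\otimes Q .
\end{equation}
If $\dim P=\dim Q=r-s$, this is the tangent cone of the rank $r$ determinantal variety at a matrix with column space $P$ and row space $Q$. We show that for $r\ge2$ there is no third source.

\subsection{Main Contributions}
Throughout, the ground field is algebraically closed.
\begin{itemize}
\item For $r\ge2$ and $m,n\ge r+2$, in every characteristic, each algebraic realization of $\detM(m\times n,r)$ is group-linear or equivalent to some $\calX_s(P,Q)$ with $s\ge1$. The same holds for all abstract $(a,b)$-birigidity matroids with $a,b\ge2$, $m\ge a+2$ and $n\ge b+2$.
\item In the same range we find all equivalences between the realizations of the second kind. In characteristic zero this gives the realization space of $\detM(m\times n,r)$ up to equivalence, outside its group-linear part.
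\item For $r\ge2$, a prime ideal of infinite matrices which has the determinantal matroid and is stable under row and column permutations is, on each large finite submatrix, equivalent to one of two explicit models.
\item In characteristic zero and dimension $d\ge4$, we describe the algebraic realizations of the rigidity matroid, up to the deletion of boundedly many vertices.
\end{itemize}

\subsection{Context and Novelty}

\subsubsection{Matroid Theory}
Evans and Hrushovski~\cite{EH} used the group configuration theorem to show that all algebraic realizations of certain matroids, starting with the graphic matroid of $K_4$, are group-linear. Bollen, Cartwright and Draisma~\cite{BCD} developed the theory of these realizations. Group configurations, and the comparison of the groups they produce, also underlie the recent results of Boege and Yashfe~\cite{BY} on undecidability and of Grund~\cite{G} on duality. Our base case uses the same tool. The determinantal matroid, however, has realizations which are not group-linear. The new part of the argument is an induction which carries affine coordinates from the minors of a realization to the realization itself, and then recovers the determinant from them.

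\subsubsection{Matrix Completion and Birigidity}
The determinantal matroid controls generic matrix completion~\cite{KTT}, and in characteristic zero it is one of the bipartite rigidity matroids of Kalai, Nevo and Novik~\cite{KNN}. Tyomkyn~\cite{T} proved that linear representations of abstract birigidity matroids can be brought into the form of a birigidity matrix. This is the linear counterpart of our main theorem; we recall it as Lemma~\ref{Lem:linear}. In characteristic zero it describes each tangent space of an algebraic realization, but not how the tangent spaces vary. In positive characteristic the tangent spaces need not even represent the matroid.

\subsubsection{Physical Structures}
Kulakov~\cite{K} asked for the smooth real functions $f(\xi,\eta)$ such that all matrices $(f(\xi_i,\eta_j))$ of a fixed size satisfy one relation, and Mikhailichenko~\cite{M} classified them locally. This is the closest earlier nonlinear result that we know. There, one function produces all entries, which corresponds to a realization with full row and column symmetry. Corollary~\ref{Cor:sym} recovers his list for $a,b\ge 2$ in the algebraic setting and extends it to every characteristic. Without symmetry the list is longer and has moduli. His exceptional structure, in which rows are related by M\"obius transformations, has $(a,b)=(1,3)$ and lies outside our range.

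\subsection{A Reading Guide to the Main Theorems}

\subsubsection{The Structure Theorem}
Section~\ref{sec:real} collects facts on realizations by groups, and Section~\ref{sec:arrays} studies the varieties~\eqref{eq:X}. The main result is proved in Section~\ref{sec:structure}.
\begin{mainintro}
Let $a,b\ge2$, $m\ge a+2$ and $n\ge b+2$. Suppose that an irreducible variety of $(m\times n)$-matrices has codimension $(m-a)(n-b)$, and that every $(a+1)\times(b+1)$ submatrix is a circuit. Then the variety is equivalent to a subgroup or to some $\calX_s(P,Q)$ with $s\ge1$.
\end{mainintro}
In the second case the circuit polynomials of the rectangles become bordered determinants, and the coordinates in which this happens are nearly canonical.
\begin{uniqintro}
In the same range, an equivalence between two realizations $\calX_s(P,Q)$ with $s\ge1$ is composed of a power of Frobenius, scalings of rows and columns, and a translation which preserves the variety.
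\end{uniqintro}

\subsubsection{Rigidity}
For $d\ge4$, the restriction of the rigidity matroid to $K_{d+3,d+3}$ satisfies the hypotheses above with $a=b=d+1$. In Section~\ref{sec:rigidity} we glue the resulting coordinates.
\begin{rigintro}
Let $d\ge4$ and $\operatorname{char}K=0$. After deleting any $n_0(d)$ vertices, a realization of the $d$-dimensional rigidity matroid is group-linear, or equivalent to a generalized Gram matrix with constant diagonal. Euclidean and spherical distances are two instances of the latter.
\end{rigintro}
We do not treat the rigidity matroid for $d\le3$ or in positive characteristic, and we do not know whether the deletion is necessary.

\section{Realizations and their Equivalence}\label{sec:real}

\subsection{Preliminaries}

\begin{Not}
Let $K$ be algebraically closed, and let $\Omega\supset K$ be algebraically closed of uncountable transcendence degree. Varieties are identified with their $\Omega$-points. A \emph{field} is an algebraically closed field between $K$ and $\Omega$ of finite transcendence degree over $K$, and $\cl(\cdots)$ is the smallest field containing the arguments. For a point $z$ and a field $F$, the \emph{locus} $\loc(z/F)$ is the irreducible variety over $F$ with generic point $z$. Its dimension is $\dim(z/F)$; we omit $F$ if $F=K$. Tuples or fields are \emph{independent} if their dimensions add. A \emph{Frobenius exponent} is a number $q=p^e$ with $e\in\mathbb Z$ if $\operatorname{char}K=p>0$, and $q=1$ otherwise.
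\end{Not}

We use the following standard facts.
\begin{itemize}
\item[(L1)] If $F\subseteq F'$ and $\dim(z/F)=\dim(z/F')$, the two loci coincide.
\item[(L2)] Every variety has a smallest field of definition. A variety defined over each of two independent fields is defined over $K$.
\item[(L3)] If $z'$ is a subtuple of $z$, then $\loc(z/\cl(z'))$ is the only irreducible component through $z$ of the fiber of $\loc(z)$ over $z'$.
\item[(L4)] If $F_1$ and $F_2$ are independent, a $K$-embedding of $F_2$ whose image is independent of $F_1$ extends to an automorphism of $\Omega$ fixing $F_1$ pointwise.
\end{itemize}

\begin{Def}
A \emph{realization} over $F$ is a family $x=(x_e)_{e\in E}$ in which each $x_e$ is a generic point of a curve over $F$. Its matroid has the rank function $S\mapsto\dim(x_S/F)$. Realizations $x$ and $y$ are \emph{equivalent} over $F$ if $\cl(F,x_e)=\cl(F,y_e)$ for all $e$. Two varieties are equivalent if they have equivalent generic points.
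\end{Def}
Choosing a non-constant function on each curve gives an equivalent algebraic realization in the sense of~\cite{KRT}. Our matroids have no loops, so nothing is lost.

\subsection{Realizations by Groups}

A \emph{coset} in a commutative algebraic group is a translate of a closed connected subgroup, its \emph{direction}.

\begin{Def}
A realization is \emph{group-linear} over $F$ if it is equivalent to a generic point of a coset in $\prod_eA_e$, where the $A_e$ are connected one-dimensional algebraic groups and everything is defined over $F$.
\end{Def}

\begin{Rem}\label{Rem:circuit}
Let $y$ be such a generic point and $C$ a circuit. The quotient $B$ of $\prod_{e\in C}A_e$ by the direction of $\loc(y_C/F)$ has dimension one, and the induced maps $f_e\colon A_e\to B$ satisfy $\sum_{e\in C}f_e(y_e)\in B(F)$. Each $f_e$ is an isogeny, because $C\setminus e$ is independent. If the matroid is connected, we may therefore apply isogenies and a translation to obtain a subgroup of a power of one group.
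\end{Rem}

The next lemma is the well-known stabilizer argument; compare~\cite{Z}.

\begin{Lem}\label{Lem:stab}
Let $G$ be an algebraic group over $F$, and let $u,v\in G$ be such that $u,v,uv$ are pairwise independent over $F$. Then $\loc(u/F)=u_0H$ and $\loc(v/F)=Hv_0$ for a closed connected subgroup $H$ and points $u_0,v_0$, all defined over $F$.
\end{Lem}
\begin{proof}
The loci $U,V,W$ of $u,v,uv$ have the same dimension, and $UV\subseteq W$. Hence $u'V=W$ for all $u'\in U$. Choose $F$-points $u_0\in U$, $v_0\in V$, and let $H=\{g:gV=V\}$. Then $u_0^{-1}U\subseteq H$ and $Hv_0\subseteq V$. By dimension and irreducibility, both are equalities.
\end{proof}

Let $y\in A$ and $y'\in A'$ be generic points of connected one-dimensional groups over $F$, with $\cl(F,y)=\cl(F,y')$. We call them \emph{additively related} if $\loc(y,y'/F)$ is a coset. We call them \emph{affinely related} if $A=A'=\Ga$ and $y'=\lambda y^q+\mu$ with $\lambda,\mu\in F$ and a Frobenius exponent $q$. By (L1), neither notion changes when $F$ is enlarged, as long as $y$ stays generic.

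\begin{Lem}\label{Lem:additive}
Let $y\in\prod A_e$ and $y'\in\prod A'_e$ be equivalent realizations over $F$.
\begin{itemize}
\item[(i)] Suppose $y_e$ and $y'_e$ are additively related for all $e$. Let $L\supseteq F$ be a field over which each $y_e$ is generic. If $\loc(y/L)$ is a coset, then so are $\loc(y,y'/L)$ and $\loc(y'/L)$. If the direction of the first is defined over $F$, so are the other two directions.
\item[(ii)] Suppose $\loc(y/F)$ and $\loc(y'/F)$ are cosets, and the matroid is the uniform matroid $U_{b,n}$ with $2\le b<n$. Then $y_e$ and $y_e'$ are additively related for all $e$.
\end{itemize}
\end{Lem}
\begin{proof}
(i) Intersect $\prod_e\loc(y_e,y'_e/F)$ with $\loc(y/L)\times\prod A'_e$. The result is a finite union of cosets over $L$, and it has finite fibers over $\loc(y/L)$. So $\loc(y,y'/L)$ is one of these cosets. Its direction is the identity component of the intersection of the two directions. Now project to $\prod A'_e$.

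(ii) Choose a circuit containing $e$, and adjoin to the base field all of its elements except three, $e,e',e''$. By Remark~\ref{Rem:circuit}, there are isogenies for which $f_e(y_e)+f_{e'}(y_{e'})+f_{e''}(y_{e''})$ is constant, and likewise isogenies $f'$ for $y'$. Apply Lemma~\ref{Lem:stab} to $(f_e(y_e),f'_e(y'_e))$ and $(f_{e'}(y_{e'}),f'_{e'}(y'_{e'}))$. It shows that the locus of $(y_e,y'_e)$ is a component of the preimage of a coset under an isogeny, hence a coset.
\end{proof}

The argument for (i) also shows that being additively related is transitive. Being affinely related clearly is.

We need one deep result, Hrushovski's group configuration theorem, for actions on curves. See~\cite{Bou} and~\cite[Section~5.4]{Pil} for the theorem, and~\cite[Theorems~3.27, 4.13, 4.15]{Poi} for the identification of the actions. We write $\Aff$ for the group of maps $t\mapsto\lambda t+\mu$ of the affine line.

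\begin{Thm}[Hrushovski]\label{Thm:config}
Let $c^{12},c^{23},c^{13}$ be pairwise independent fields of dimension $\delta\in\{1,2\}$, each contained in the field generated by the other two. Let $x_1,x_2,x_3$ be independent, each of dimension one over $K$ and over $\cl(c^{12},c^{23})$. Suppose that $\loc(x_i,x_k/c^{ik})$ is a curve whose smallest field of definition is $c^{ik}$, for $i<k$. Then, after extending $K$ by parameters independent of these data, there are a group $G$ acting on a curve, and independent generic points $g,h$ of $G$ and $y$ of the curve, such that
\[
g,\ h,\ hg,\ y,\ gy,\ hgy\quad\text{generate the same fields as}\quad c^{12},\ c^{23},\ c^{13},\ x_1,\ x_2,\ x_3,
\]
respectively. If $\delta=1$, then $G$ is a connected one-dimensional algebraic group acting on itself by translation. If $\delta=2$, then $G=\Aff$ acts on the affine line.
\end{Thm}

\section{Arrays and Determinantal Realizations}\label{sec:arrays}

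\subsection{Arrays}

\begin{Def}
Let $m>a\ge1$ and $n>b\ge1$. An \emph{$(a,b)$-array} is a realization $x=(x_{ij})$ on $[m]\times[n]$ of rank $an+bm-ab$ in which every $(a+1)\times(b+1)$ submatrix is a circuit. We write $x_i$ for the $i$-th row, and $L_i$ for the field generated by the other rows.
\end{Def}
In the terminology of~\cite{T}, arrays are the algebraic realizations of abstract $(a,b)$-birigidity matroids. The transpose of an $(a,b)$-array is a $(b,a)$-array.

\begin{Lem}\label{Lem:array}
Let $x$ be an $(a,b)$-array.
\begin{itemize}
\item[(i)] The union of any $a$ rows and any $b$ columns is a basis.
\item[(ii)] A submatrix with more than $a$ rows and more than $b$ columns is an $(a,b)$-array.
\item[(iii)] If $a\ge2$, the rows other than $x_k$ form an $(a-1,b)$-array over $\cl(x_k)$.
\item[(iv)] Over $L_i$, the row $x_i$ realizes $U_{b,n}$. For a set $J$ of columns, $\loc(x_{iJ}/L_i)$ is defined over the entries of any $a$ other rows in the columns $J$.
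\end{itemize}
\end{Lem}
\begin{proof}
The set in (i) spans, by the rectangular circuits, and has the right size. The other parts follow by choosing the rows and columns in (i) suitably: inside the submatrix for (ii), including row $k$ for (iii), and avoiding row $i$ for (iv). The last assertion uses (L1).
\end{proof}

\subsection{The Varieties \texorpdfstring{$\calX_s(P,Q)$}{X(P,Q)}}

We write $V_J$ for the projection of a subspace $V$ to the coordinates in $J$. A subspace $V\subseteq\Omega^n$ of dimension $b$, with $0<b<n$, is \emph{uniform} if it projects isomorphically to any $b$ coordinates. Then $V^\perp\cap\Omega^J$ is a line with support $J$ for each $(b+1)$-set $J$. Consequently, only scalar diagonal matrices preserve $V$.

Suppose $2\le b\le n-2$. For a $(b+2)$-set $J$, the coordinates on the plane $V^\perp\cap\Omega^J$ are $b+2$ distinct points of a projective line. A \emph{cross-ratio of $V$} is the cross-ratio of four such points. If their labels are $1,2,3,4$, and $t,\tilde t\in V^\perp$ have supports $J\setminus1$ and $J\setminus2$, it equals
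\begin{equation}\label{eq:cross}
\kappa(V)=t_3^{-1}\,t_4\,\tilde t_4^{-1}\,\tilde t_3 .
\end{equation}
Scaling the coordinates does not change it.

\begin{Prop}\label{Prop:X}
Let $0\le s\le\min(a,b)$, and let $P,Q$ be defined over $K$, of dimensions $a-s$ and $b-s$. Then $\calX=\calX_s(P,Q)$ is irreducible of dimension $an+bm-ab$. Let $y$ be a generic point.
\begin{itemize}
\item[(i)] The translations preserving $\calX$ form the space $P\otimes\Omega^n+\Omega^m\otimes Q$. Hence $\calX$ determines $P$, $Q$ and $s$.
\item[(ii)] $y$ is an $(a,b)$-array if and only if $P$ projects injectively to any $a$ coordinates and $Q$ to any $b$ coordinates.
\item[(iii)] If $y$ is an array, then $\loc(y_i/L_i)=y_i+V$ for all $i$, where $V=Q+\{\xi^\top y:\xi\in P^\perp\}$. This space, the \emph{row direction}, is uniform of dimension $b$.
\item[(iv)] If moreover $s\ge1$ and $2\le b\le n-2$, some cross-ratio of $V$ is transcendental over $K$.
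\end{itemize}
\end{Prop}
\begin{proof}
$\calX$ is the preimage of the variety of tensors of rank at most $s$ in $(\Omega^m/P)\otimes(\Omega^n/Q)$. That variety is irreducible of codimension $(m-a)(n-b)$, and no non-zero translation preserves it. This gives the first assertion and (i).

(iii) The space $V/Q$ is the row space of a generic tensor of rank $s$. So $V$ is generic among the $b$-dimensional spaces containing $Q$. Adding an element of $V$ to row $i$ keeps $y$ in $\calX$. The claim follows from (L3) and Lemma~\ref{Lem:array}(iv).

(ii) The condition on $Q\subseteq V$ is necessary by (iii), and that on $P$ by transposition. Conversely, suppose they hold. The projection of $\calX$ to an $(a+1)\times(b+1)$ submatrix $I\times J$ is the hypersurface $\calX_s(P_I,Q_J)$. Neither $P_I$ nor $Q_J$ contains a coordinate vector, so by (i) its equation involves every entry.

(iv) For a $(b+2)$-set $J$, the plane $V^\perp\cap\Omega^J$ is a generic plane in $D=Q^\perp\cap\Omega^J$, and $\dim D=s+2\ge3$. The coordinates are distinct points spanning $\mathbb P(D^*)$. Choose four of them which are not collinear, and a line $\ell$ containing exactly two of the four. Restriction to a plane of $D$ is a projection of $\mathbb P(D^*)$ to a line. If the center is general among those meeting $\ell$, exactly one pair of the four points is identified, and their cross-ratio is $0$, $1$ or $\infty$. For the generic center it takes none of these values. So the cross-ratio is a non-constant function of the plane.
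\end{proof}

\begin{Def}
An $(a,b)$-array is \emph{determinantal} if it is equivalent to a generic point $y$ of some $\calX_s(P,Q)$ with $s\ge1$, $\dim P=a-s$ and $\dim Q=b-s$. It is \emph{standard} if it is determinantal or group-linear. The point $y$, or the generic point of the coset, is a \emph{standard form}.
\end{Def}
Standard forms restrict to standard forms of the same kind on subarrays. In a determinantal standard form, the circuit polynomial of $I\times J$ is the determinant of $y_{I\times J}$ bordered by bases of $P_I$ and $Q_J$. Taking $P=Q=0$ in Proposition~\ref{Prop:X} shows that every realization of $\detM(m\times n,r)$, with $m,n>r$, is an $(r,r)$-array. This holds whichever characteristic is used to define the matroid.

\subsection{Uniqueness of Coordinates}

In positive characteristic, $\Ga$ has many endomorphisms. A transcendental cross-ratio excludes all but the monomial ones.

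\begin{Lem}\label{Lem:affine}
Let $y,y'\in\Omega^n$ be equivalent realizations of $U_{b,n}$ over $F$, where $2\le b\le n-2$, whose loci are translates of linear spaces $V,V'$. Suppose some cross-ratio of $V$ is transcendental over the prime field. Then $y'_j=\lambda_jy_j^q+\mu_j$ for all $j$, with $\lambda_j,\mu_j\in F$ and a single Frobenius exponent $q$. In particular $\kappa(V')=\kappa(V)^q$ for every cross-ratio $\kappa$.
\end{Lem}
\begin{proof}
By Lemma~\ref{Lem:additive}, $\loc(y,y'/F)$ is a coset; let $N$ be its direction. In characteristic zero $N$ is linear, and we are done. In characteristic $p$, the ring $\operatorname{End}\Ga=\Omega[\Fr]$, with $\Fr c=c^p\Fr$, is an Ore domain. Its skew field of fractions $\Delta$ embeds in the skew field of Laurent series in $\Fr$. The module $\operatorname{Hom}(N,\Ga)$ is torsion-free, and elements of it are linearly independent exactly when they are jointly surjective; see~\cite{BCD}. So the coordinate functions on $N$ satisfy $\pi'_j=\varphi_j\pi_j$ with $\varphi_j\in\Delta^\times$.

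Let $t\in V^\perp$ and $t'\in V'^\perp$ have the same support of size $b+1$. The $\pi_j$ in this support satisfy only one relation up to left multiples, so $(t'_j\varphi_j)_j$ is a left multiple of $(t_j)_j$. Hence
\begin{equation}\label{eq:phi}
t_j^{-1}t_k=\varphi_j^{-1}\,t_j'^{-1}t'_k\,\varphi_k .
\end{equation}
Let $\kappa$ be the transcendental cross-ratio. Substituting \eqref{eq:phi} twice into \eqref{eq:cross} gives $\varphi_3\kappa(V)=\kappa(V')\varphi_3$. For $\varphi_3=\sum_ec_e\Fr^e$, this says that $\kappa(V)^{p^e}=\kappa(V')$ whenever $c_e\ne0$, which is possible for only one $e$. By \eqref{eq:phi}, every $\varphi_j$ is then a scalar multiple of the same power $\Fr^e$.
\end{proof}

\begin{Thm}\label{Thm:unique}
Let $x$ be an $(a,b)$-array with $b\ge2$ and $n\ge b+2$. Then $x$ is not both determinantal and group-linear. If $y\in\calX_s(P,Q)$ and $y'\in\calX_{s'}(P',Q')$ are two determinantal standard forms, then $s=s'$ and
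\[
y'_{ij}=\rho_i\sigma_j\,y_{ij}^q+\mu_{ij},
\]
where $\rho_i,\sigma_j\in K^\times$, $q$ is a Frobenius exponent, and $\mu\in P'\otimes K^n+K^m\otimes Q'$. Moreover $P'=\diag(\rho)P^{(q)}$ and $Q'=\diag(\sigma)Q^{(q)}$, where $(q)$ denotes entrywise $q$-th powers.
\end{Thm}
\begin{proof}
Suppose there are standard forms of both kinds. By Lemma~\ref{Lem:additive}(ii), applied to row $i$ over $L_i$, their entries are additively related. In the group-linear form, the direction of the locus of row $i$ over $L_i$ is defined over $K$, by (L3). By Lemma~\ref{Lem:additive}(i), so is the row direction of the determinantal form. This contradicts Proposition~\ref{Prop:X}(iv).

For the second part, Lemma~\ref{Lem:affine} and (L1) give $y'_{ij}=\lambda_{ij}y_{ij}^{q_i}+\mu_{ij}$ with coefficients in $K$. The row directions satisfy $V'=\diag(\lambda_i)V^{(q_i)}$ for all $i$. A transcendental cross-ratio shows that all $q_i$ agree. Then the rows $\lambda_i$ are proportional, so $\lambda_{ij}=\rho_i\sigma_j$. Thus $\calX_{s'}(P',Q')=\calX''+\mu$, where $\calX''=\calX_s(\diag(\rho)P^{(q)},\diag(\sigma)Q^{(q)})$. Both varieties are cones, so $\calX''+c\mu=\calX''+\mu$ for all $c\neq0$. Now apply Proposition~\ref{Prop:X}(i).
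\end{proof}

\section{The Structure Theorem}\label{sec:structure}

\subsection{Statement}

\begin{Thm}\label{Thm:main}
Let $K$ be algebraically closed, of any characteristic. Let $a,b\ge2$, $m\ge a+2$ and $n\ge b+2$. Then every $(a,b)$-array on $[m]\times[n]$ is standard. In particular, for $r\ge2$ and $m,n\ge r+2$, every algebraic realization of $\detM(m\times n,r)$ is group-linear or equivalent to some $\calX_s(P,Q)$ with $1\le s\le r$ and $\dim P=\dim Q=r-s$.
\end{Thm}

The proof is an induction, completed in Section~\ref{sec:proof}. The next lemma lets us adjoin independent parameters to $K$ whenever we wish. All other fields are then enlarged by the same parameters.

\begin{Lem}\label{Lem:base}
If an array $x$ is standard over a field $K'$ independent of $x$, then it is standard over $K$.
\end{Lem}
\begin{proof}
Let $y$ be a standard form over $K'$, and $W=\loc(x,y/K')$. The variety $W$ is irreducible and maps dominantly to $\loc(x)$ and to $\loc(y/K')$. Each of its projections to a pair of coordinates $(x_e,y_e)$ is a curve dominating both factors. These data, with the groups and the coset or with $P$ and $Q$, spread out over a finitely generated $K$-algebra $R\subseteq K'$. Geometric irreducibility, dimensions, dominance and the description of $\loc(y/K')$ persist over a dense open subset of $\operatorname{Spec}R$. Specialize at a $K$-point of this subset, and lift $x$ to a generic point of the specialized $W$.
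\end{proof}

\subsection{Arrays with Three Rows}

\begin{Prop}\label{Prop:three}
Every $(1,2)$-array with three rows and $n\ge4$ columns is standard.
\end{Prop}
\begin{proof}
\emph{The configurations.} Let $M_j$ be the field generated by the columns other than $j$. Column $j$, and each of its entries, has dimension one over $M_j$. Fix two rows $i,k$ and put $z_j=(x_{ij},x_{kj})$. Any $\nu\ge2$ of the $z_j$ have dimension $\nu+2$. Let $c_j=c_j^{ik}$ be the smallest field of definition of the curve $\loc(z_j/M_j)$, and let $\Gamma^{ik}=\cl(c_1,\dots,c_n)$.

By (L1), $c_j\subseteq\cl(z_l,z_{l'})$ for all distinct $l,l'\ne j$. For distinct $l,l',l''\neq j$, submodularity gives
\[
\dim(c_j,z_l)\le\dim(z_l,z_{l'})+\dim(z_l,z_{l''})-\dim(z_l,z_{l'},z_{l''})=3,
\]
and then $\dim c_j\le\dim(c_j,z_l)+\dim(c_j,z_{l'})-\dim(z_l,z_{l'})\le2$. Also $\dim c_j\ge1$, since $\dim z_j=2$.

We claim $\dim\Gamma^{ik}\le2$. If some $c_j$ has dimension two, then for every $l$ we have $\dim(z_l/c_j)\le1$ and $c_j\subseteq M_l$. Hence $c_l\subseteq c_j$. Otherwise $\dim(c_j,z_j)=2$, so $c_j\subseteq\cl(z_j)$, for all $j$. Let $j\ge3$. We know $c_j\subseteq\cl(z_1,z_2)$. Since $z_1$ is independent of $M_1$ over $c_1$, and $M_1$ contains $c_j$ and $z_2$, it follows that $c_j\subseteq\cl(c_1,z_2)$. The same argument for $z_2$ gives $c_j\subseteq\cl(c_1,c_2)$. This proves the claim.

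Rows $i$ and $k$ are algebraic in each other over $\Gamma^{ik}$. The array has dimension $n+4$, and is algebraic over any one row and any two of $\Gamma^{12},\Gamma^{23},\Gamma^{13}$. So these fields have dimension two, and any two of them together with a row are independent. Column $j$ has dimension one over $\cl(c^{12}_j,c^{23}_j)\subseteq M_j$, so this field contains $c_j^{13}$; the same holds with the rows permuted. The three fields $c_j^{ik}$ are pairwise independent, and therefore have a common dimension $\delta_j$. Theorem~\ref{Thm:config} now applies to each column. We obtain groups $G_j$ and an equivalent array $y$ with
\[
y_{2j}=g_jy_{1j},\qquad y_{3j}=h_jy_{2j},
\]
where $g_j,h_j,h_jg_j\in G_j$ generate $c_j^{12},c_j^{23},c_j^{13}$.

\emph{Case 1: all $\delta_j=1$.} The points $(h_j)_j$ and $(g_j)_j$ of $\prod G_j$ and their product generate $\Gamma^{23},\Gamma^{12},\Gamma^{13}$. By Lemma~\ref{Lem:stab}, the first two have cosets as loci. Together with the generic point $y_1$ of $\prod G_j$ they are independent. So $\loc(y)$ is a coset.

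\emph{Case 2: some $\delta_j=2$,} say $\delta_1=2$. Put $g=g_1$, $h=h_1$, and fix $j\neq1$. Apply Lemma~\ref{Lem:stab} to $(h,h_j)$ and $(g,g_j)$. It yields a connected subgroup $H\subseteq\Aff\times G_j$ of dimension two, surjecting onto both factors, and $\gamma,\gamma'\in G_j(K)$ such that $(g,g_j\gamma^{-1})$ and $(h,\gamma'^{-1}h_j)$ lie in $H$. Replacing $y_{1j}$ by $\gamma y_{1j}$ and $y_{3j}$ by $\gamma'^{-1}y_{3j}$, we may assume $\gamma=\gamma'=1$.

Suppose $\delta_j=2$. Since $\Aff$ has no non-trivial finite normal subgroup, $H$ is the graph of an automorphism. It preserves the translations, and it permutes the point stabilizers, which are the centralizers of the other elements. Apply one affine map over $K$ to all of column $j$, so that the automorphism fixes $t\mapsto t+1$ and preserves the stabilizer of $0$. It then acts on both coefficients by one field automorphism with closed graph, that is, by a power of Frobenius. After applying the inverse power to column $j$, we have $y_{2j}=gy_{1j}$ and $y_{3j}=hy_{2j}$.

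Suppose $\delta_j=1$. The commutator subgroup of $H$ is the group of translations of the first factor. The quotient of $H$ by it is a one-dimensional subgroup of $\Gm\times G_j$ surjecting onto both factors. Hence $G_j\cong\Gm$, and there are non-zero integers $e,f$ with $g_j^f=\lambda(g)^e$ and $h_j^f=\lambda(h)^e$, where $\lambda$ denotes the linear part. Choose $w$ with $w^e=y_{1j}^f$, and replace column $j$ by $(w,\lambda(g)w,\lambda(hg)w)$. The $e$-th powers of the new entries are the $f$-th powers of the old ones, so this is an equivalence.

Put $\beta_j=\delta_j-1$. Modulo $\beta$, the rows $y_2$ and $y_3$ are now multiples of $y_1$. So $y\in\calX_1(0,K\beta)$, and $y$ is generic there by dimension.
\end{proof}

\subsection{From Minors to the Whole Array}

\begin{Prop}\label{Prop:step}
Let $x$ be an $(a,b)$-array with $b\ge2$, $m\ge a+2$ and $n\ge b+2$. Assume one of the following:
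\begin{itemize}
\item[(D)] $m\ge a+3$, and $F_k=K$ for all $k\in[m]$;
\item[(C)] $a\ge2$, and $F_k=\cl(x_k)$ for all $k\in[m]$.
\end{itemize}
If for every $k$ the rows other than $x_k$ form a standard array over $F_k$, then $x$ is standard.
\end{Prop}

The two cases are deletion and contraction of a row. In both, $m\ge4$, the fields $F_k$ are pairwise independent, and $F_k\subseteq L_i$ for $k\ne i$. We prove the proposition in four lemmas, keeping its hypotheses. Let $y^k=(y^k_{ij})_{i\ne k}$ be a standard form over $F_k$. Let $\calK$ be the set of $k$ for which it is determinantal, and let $V^k$ be its row direction for $k\in\calK$.

\begin{Lem}\label{Lem:descent}
After adjoining independent parameters to $K$, there is an array $y$, equivalent to $x$ over $K$, such that $y_{ij}$ is additively related to $y^k_{ij}$ over $F_k$ for all $k\ne i$. If $|\calK|\ge m-1$, we can arrange that they are affinely related for all $k\in\calK\setminus i$.
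\end{Lem}
\begin{proof}
For each $k\ne i$, the locus of $y^k_i$ over $L_i$ is a coset. By Lemma~\ref{Lem:additive}(ii), $y^k_{ij}$ and $y^l_{ij}$ are additively related over $L_i$, hence over $\cl(F_k,F_l)$, for all $k,l\neq i$. If $k,l\in\calK$, they are affinely related, by Lemma~\ref{Lem:affine} and Proposition~\ref{Prop:X}(iv).

For each entry $(i,j)$ choose distinct $k,l\ne i$, both in $\calK$ if $|\calK|\ge m-1$. The fields $F_l$ and $\cl(F_k,x_{ij})$ are independent. By (L4), some automorphism $\tau$ fixes the second pointwise and moves $F_l$ to a field independent of $x$ and of the fields chosen for earlier entries. Put $y_{ij}=\tau(y^l_{ij})$. Over $\tau(F_l)$, this point generates the same field as $x_{ij}$. As $\tau$ fixes $y^k_{ij}$, the point $y_{ij}$ is related to $y^k_{ij}$ in the same way as $y^l_{ij}$ is. Adjoin all the fields $\tau(F_l)$ to $K$, and use transitivity.
\end{proof}

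By Lemma~\ref{Lem:additive}(i), $\loc(y_i/L_i)$ is a coset. We denote its direction by $V_i$.

\begin{Lem}\label{Lem:group}
If $|\calK|\le m-2$, then $\loc(y)$ is a coset.
\end{Lem}
\begin{proof}
If $k\notin\calK$ and $i\ne k$, the direction of $\loc(y^k_i/L_i)$ is defined over $F_k$, and hence so is $V_i$. Choose distinct $k,k'\notin\calK$. By (L2), $V_i$ is defined over $K$ for $i\ne k,k'$. If there were some $l\in\calK$, then a row $i\ne k,k',l$ would show that $V^l$ is defined over $F_l$, contrary to Proposition~\ref{Prop:X}(iv). So $\calK$ is empty, and every $V_i$ is defined over $K$. It follows that $\loc(y)$ is invariant under $\prod_iV_i$.

Let $A_{ij}$ be the group containing $y_{ij}$. For a set $J$ of at least $b$ columns, let $B_{i,J}$ be the quotient of $\prod_{j\in J}A_{ij}$ by the projection of $V_i$. Let $w_J$ be the image of $y$ in $\prod_iB_{i,J}$. The locus of $y_{[m]\times J}$ is the preimage of $\loc(w_J)$, so $\dim w_J=a(|J|-b)$.

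Let $|J|=b+2$, and let $J_1,J_2,J_3$ be distinct $(b+1)$-subsets. The map $B_{i,J}\to B_{i,J_1}\times B_{i,J_2}$ is surjective: by Remark~\ref{Rem:circuit}, the column missing from $J_2$ maps onto the first factor, and the column missing from $J_1$ onto the second. So the map is an isogeny, and $w_{J_1},w_{J_2}$ are independent. The same holds for the other two pairs. Apply Remark~\ref{Rem:circuit} to the image of $B_{i,J}$ in $B_{i,J_1}\times B_{i,J_2}\times B_{i,J_3}$, for each $i$. This gives isogenies with $f_1(w_{J_1})+f_2(w_{J_2})+f_3(w_{J_3})=0$. By Lemma~\ref{Lem:stab}, $\loc(w_{J_1})$ is a coset.

Thus any $b+1$ columns of $y$ have a coset as locus. For $j>b$, the locus of column $j$ over the other columns equals its locus over the first $b$ columns. It is therefore a coset whose direction $U_j$ is defined over $K$ and has dimension $a$. Now $\loc(y)$ is invariant under $\prod_iV_i+\prod_{j>b}U_j$. This group has dimension $bm+a(n-b)=\dim y$, since $\prod_iV_i$ projects with finite kernel to the first $b$ columns. So $\loc(y)$ is a translate of it.
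\end{proof}

\begin{Lem}\label{Lem:common}
If $|\calK|\ge m-1$, we can choose $y$ and the $y^k$ so that all $V_i$, and all $V^k$ with $k\in\calK$, equal one linear space $V$, and so that $y^k_{ij}-y_{ij}\in F_k$ for $k\in\calK$ and $i\ne k$.
\end{Lem}
\begin{proof}
For $k\in\calK\setminus i$, write $y^k_{ij}=\lambda^k_{ij}\,y_{ij}^{\,q(k,i,j)}+\mu^k_{ij}$ with coefficients in $F_k$. Fix a cross-ratio $\kappa$ which is transcendental for one of the $V^k$. For $k,l\in\calK\setminus i$, Lemma~\ref{Lem:affine} gives
\[
\kappa(V^l)=\kappa(V^k)^{q(l,i,j)/q(k,i,j)}\quad\text{for all }j.
\]
A power of Frobenius, applied to all entries, takes a determinantal standard form to another one. So we may assume that all $\kappa(V^k)$ agree. Then $q(k,i,j)$ does not depend on $k$, and replacing $y_{ij}$ by a power makes it $1$. Now $V_i$ is linear, and $V^k=\diag(\lambda^k_i)V_i$.

Number the rows so that $2,\dots,m\in\calK$. For $i\ne1$ and $k\ne1,i$, the matrix $\diag(\lambda^k_1)^{-1}\diag(\lambda_i^k)$ maps $V_i$ to $V_1$. Such a diagonal matrix is unique up to a scalar. There are at least two choices of $k$, so by (L2) it can be taken over $K$. Rescaling the entries of $y_i$, we get $V_i=V_1=:V$ for all $i$.

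For fixed $k\in\calK$, the rows $\lambda^k_i$ are now proportional. Rescaling the rows and columns of $y^k$ over $F_k$ makes all $\lambda^k_{ij}$ equal to $1$.
\end{proof}

It remains to find the determinant. The second step below is a version of the classical fact that a triply ruled surface is a plane.

\begin{Lem}\label{Lem:det}
In the situation of Lemma~\ref{Lem:common}, the array $y$ is determinantal.
\end{Lem}
\begin{proof}
\emph{Step 1: a dimension count.} Put $T=V^\perp$. For a set $J$ of more than $b$ columns, let
\[
E_J=\{(yt,t):t\in T\cap\Omega^J\}\subseteq\Omega^m\oplus\Omega^n,
\]
and let $e_J$ be its smallest field of definition. Giving $E_J$ is the same as giving the affine spaces $y_{iJ}+V_J=\loc(y_{iJ}/L_i)$ for all $i$. Hence $e_J\subseteq\cl(y_{[m]\times J})$, and $e_J\subseteq L_i$ for every $i$. Each row $y_{iJ}$ has dimension at most $b$ over $e_J$, and at least $b$ over $e_J$ and the other rows. So $\dim(y_{[m]\times J}/e_J)=bm$, and
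\begin{equation}\label{eq:count}
\dim e_J=a(|J|-b).
\end{equation}
For $|J|=b+1$, choose generic vectors $z_J$ on the lines $E_J$, independently over $\cl(y)$. By \eqref{eq:count}, $Y_J=\loc(z_J)$ is a cone of dimension $a+1$, and $z_J,z_{J'}$ are independent whenever $|J\cup J'|=b+2$.

\emph{Step 2: $Y_J$ is a linear space.} Write $z=z_J=(yt,t)$. Let $k\in\calK$, with $y^k$ generic in $\calX_{s_k}(P^k,Q^k)$. Since $t\perp V$, we have
\begin{equation}\label{eq:W}
t\in (Q^k)^\perp\cap\Omega^J\quad\text{and}\quad y^kt\in P^k .
\end{equation}
The first of these spaces has dimension $s_k+1$. Recall that $y^k$ differs from the corresponding rows of $y$ by a matrix over $F_k$.

In case (D), $\dim P^k=a-s_k$. By \eqref{eq:W}, the vector $z$ with its $k$-th coordinate omitted lies in a linear space $W_k$ over $K$ of dimension $a+1$. Take distinct $k,l\in\calK$. With both coordinates omitted, $z$ still has dimension $a+1$, by Step~1 applied to the other $m-2>a$ rows. So omitting the second coordinate is injective on $W_k$ and on $W_l$. The intersection of their preimages in $\Omega^m\oplus\Omega^n$ therefore has dimension at most $a+1$. It contains $Y_J$, so it equals $Y_J$.

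In case (C), $\dim P^k=a-1-s_k$, and the row $y_k$ is defined over $F_k$. By \eqref{eq:W}, $z$ lies in a linear space $W_k$ over $F_k$ of dimension $a$. The count of Step~1, carried out over $F_k$, gives $\dim(z/F_k)=a$. So $W_k=\loc(z/F_k)\subseteq Y_J$. Take three elements of $\calK$, which we call $1,2,3$. The spaces $W_1,W_2,W_3$ are distinct, since otherwise one would be defined over $K$, whereas $\dim z=a+1$. They are hyperplanes in the tangent space $\Theta$ of $Y_J$ at the smooth point $z$.

Let $(W_3',z')$ be a $K$-conjugate of $(W_3,z)$ independent of $(y,z)$. By (L4), the pairs $(W_1,W_3')$ and $(W_2,W_3')$ are conjugate to $(W_1,W_3)$ and $(W_2,W_3)$. So $W_1\cap W_3'$ and $W_2\cap W_3'$ have dimension $a-1$. If they were equal, they would equal $W_1\cap W_2$, and $z$ would lie in $W_3'$; this is impossible by independence and dimension. Hence they span $W_3'$, and $z'\in W'_3\subseteq\Theta$. As $z'$ is generic in $Y_J$ over $\cl(z)$, we conclude that $Y_J=\Theta$.

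\emph{Step 3: the spaces $P$ and $Q$.} Write $t_j$ also for the coordinate functions of the summand $\Omega^n$. For $j>b$, put $Y_j=Y_{[b]\cup j}$ and $\Lambda_j=Y_j\cap\{t_j=0\}$, so that $\dim\Lambda_j=a$. Let $j,l>b$ be distinct, and let $J''=([b]\setminus1)\cup\{j,l\}$. Then
\[
t_1(z')z-t_1(z)z'\in Y_{J''}\quad\text{for all }z\in Y_j,\ z'\in Y_l,
\]
because this holds at the generic point $(z_{[b]\cup j},z_{[b]\cup l})$ of $Y_j\times Y_l$. Hence $Y_j+Y_l$ has dimension at most one modulo $Y_{J''}$, and $\dim(Y_j\cap Y_l)\ge a$. Both $t_j$ and $t_l$ vanish on the intersection, so $\Lambda_j=\Lambda_l$.

It follows that $E=\sum_{j>b}Y_j$ has dimension $a+n-b$. This space is defined over $K$, and contains $(yt,t)$ for all $t\in T$. Let $D\supseteq T$ be its projection to $\Omega^n$, and write $\dim D=n-b+s$. Then $s\ge1$, since $T$ is not defined over $K$. The spaces $P=E\cap\Omega^m$ and $Q=D^\perp$ have dimensions $a-s$ and $b-s$. Choose a matrix $y^0$ over $K$ with $(y^0t,t)\in E$ for all $t\in D$. The map $D\to\Omega^m/P$ induced by $y-y^0$ vanishes on $T$, so its rank is at most $s$. This says that $y-y^0\in\calX_s(P,Q)$, and the point is generic by dimension.
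\end{proof}

Lemmas~\ref{Lem:descent} to~\ref{Lem:det}, together with Lemma~\ref{Lem:base}, prove Proposition~\ref{Prop:step}.

\subsection{Proof of the Theorem and Consequences}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{Thm:main}]
We argue for all ground fields at once, and consider only sizes $m\ge a+2$, $n\ge b+2$. Proposition~\ref{Prop:three} and case (D) of Proposition~\ref{Prop:step} show, by induction on $m$, that all $(1,2)$-arrays are standard. Case (C) and induction on $a$ extend this to all $(a,2)$-arrays. By transposition, all $(2,b)$-arrays are standard. For fixed $b\ge2$, case (C) and induction on $a$ finish the proof.
\end{proof}

\begin{Cor}\label{Cor:moduli}
Let $\operatorname{char}K=0$, $r\ge2$ and $m,n\ge r+2$. There are dense open sets $\mathcal O_s\subseteq\operatorname{Gr}(r-s,K^m)\times\operatorname{Gr}(r-s,K^n)$ such that the equivalence classes of realizations of $\detM(m\times n,r)$ which are not group-linear correspond bijectively to the orbits of $(K^\times)^m\times(K^\times)^n$ on $\mathcal O_1\sqcup\dots\sqcup\mathcal O_r$.
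\end{Cor}
\begin{proof}
In characteristic zero, a variety has the same matroid as its generic tangent space. For $\calX_s(P,Q)$ this space is $\calX_0(U,V)$, where $U\supseteq P$ and $V\supseteq Q$ are generic of dimension $r$. The pairs $(U,V)$ for which $\calX_0(U,V)$ has the matroid $\detM(m\times n,r)$ form a dense open set. Let $\mathcal O_s$ be the dense open set of pairs $(P,Q)$ contained in such a pair. Now apply Theorems~\ref{Thm:main} and~\ref{Thm:unique}.
\end{proof}

\begin{Ex}
In characteristic zero, $\detM(4\times4,2)$ has exactly $26$ classes of realizations which are not group-linear. One is the determinantal variety. The others are
\[
y_{ij}=u_iv_j+\alpha_iv'_j+u'_i\beta_j,
\]
where $u,v,u',v'$ are generic and each of $\alpha,\beta\in\{0,1\}^4$ has at most one zero. By Proposition~\ref{Prop:X}(ii), these $25$ choices represent all torus orbits of arrays with $s=1$. The dual matroid of $\calX_0(U,V)$ is that of a $4\times4$ grid on a smooth quadric surface. It is the generic one unless a cross-ratio of $U$ equals one of $V$. Here these cross-ratios are independent transcendentals, so all $25$ choices occur.
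\end{Ex}

In positive characteristic, Proposition~\ref{Prop:X}(ii) still lists the determinantal arrays, but we do not decide which of them have exactly the matroid $\detM(m\times n,r)$. If the symmetry of the matroid extends to the ideal, the moduli disappear in every characteristic.

\begin{Cor}\label{Cor:sym}
Let $a,b\ge2$. Let $x=(x_{ij})_{i,j\in\NN}$ be a generic point of a prime ideal which is stable under $\frakS(\NN)\times\frakS(\NN)$, and suppose its finite submatrices of size at least $(a+1)\times(b+1)$ are $(a,b)$-arrays. Then for $m\ge a+4$ and $n\ge b+4$, the submatrix $x_{[m]\times[n]}$ is equivalent to some $\calX_s(P,Q)$ with $s\ge1$, where each of $P,Q$ is zero or spanned by the all-ones vector. In particular $|a-b|\le1$. For $a=b=r$ the two possibilities are
\[
y_{ij}=\sum_{k=1}^ru_{ik}v_{jk}\qquad\text{and}\qquad y_{ij}=\sum_{k=1}^{r-1}u_{ik}v_{jk}+u'_i+v'_j .
\]
\end{Cor}
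\begin{proof}
We use only the first $m$ rows. Let $y$ be a standard form on $[m]\times[n]$. Let $j,j'\in[n]$ be distinct, let $J\subseteq[n]$ be a set of $b+2$ other columns, and put $F=\cl(x_{[m]\times J})$. The infinitely many columns outside $J$ are conjugate over the entries in $J$, so their loci over $F$ are finite in number. Two of these loci agree, and by symmetry any two do. So some automorphism $\tau$ fixes $F$ pointwise and maps column $j$ of $x$ to column $j'$.

Suppose $y$ is group-linear. Apply Remark~\ref{Rem:circuit} to a rectangular circuit using row $1$, column $j$ and $b$ columns of $J$. Subtract from the resulting equation its image under $\tau$. The entries in $J$ cancel, and we find that $x_{1j}$ and $x_{1j'}$ are dependent over $L_1$. This contradicts $b\ge2$.

So $y$ is generic in some $\calX_s(P,Q)$. Both $y_{[m]\times(J\cup j')}$ and $\tau(y_{[m]\times(J\cup j)})$ are standard forms of one array, and they agree on $J$. By Theorem~\ref{Thm:unique}, the spaces $Q_{J\cup j'}$ and $Q_{J\cup j}$ differ by a scaling of the last coordinate. Thus any two coordinate functions on $Q$ are non-zero multiples of each other. After rescaling the columns, $Q$ is as claimed. The argument for $P$ is the same.
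\end{proof}

\section{The Rigidity Matroid}\label{sec:rigidity}

\subsection{Gram Realizations}

In this section $\operatorname{char}K=0$, $d\ge4$ and $r=d+1$. The rigidity matroid is the algebraic matroid of the squared distances between generic points in $d$-space. We need two facts about it, the second due to Bolker and Roth~\cite{BR}:
\begin{equation}\label{eq:BR}
\rk K_n=dn-\tbinom r2,\qquad \rk K_{k,l}=r(k+l-r)-\max\bigl(0,\,k+l-\tbinom{r+1}2\bigr)\qquad(n,k,l\ge r).
\end{equation}
A \emph{block} is a set $I\times J$ of edges, where $I$ and $J$ are disjoint sets of $r+2$ vertices. Since $2r+4\le\binom{r+1}2$, a block has rank $(r+2)^2-4$. Each $K_{r+1,r+1}$ has nullity one, and is a circuit by symmetry. So the restriction of a realization to a block is an $(r,r)$-array.

\begin{Def}
Let $1\le s\le r$, and fix $\alpha_i\in K^{r-s}$ and $c_i\in K$ for each vertex $i$. Let $(u_i,v_i)\in\Omega^s\times\Omega^{r-s}$ be independent generic points of irreducible components of the quadrics $u\cdot u+2\alpha_i\cdot v=c_i$. A realization is of \emph{Gram type} if it is equivalent to a family
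\[
y_{ij}=u_i\cdot u_j+\alpha_i\cdot v_j+\alpha_j\cdot v_i\qquad(i<j).
\]
\end{Def}
For $s=d$, $\alpha_i=1$ and $c_i=0$ we get $y_{ij}=-\frac12(u_i-u_j)\cdot(u_i-u_j)$, the Cayley--Menger variety. For $s=r$ and $c_i=1$ we get points on the sphere.

\begin{Thm}\label{Thm:rigidity}
Let $K$ be algebraically closed of characteristic zero, and $d\ge4$. There is a number $n_0=n_0(d)$ with the following property. If $x$ realizes the $d$-dimensional rigidity matroid on a vertex set $N$, and $S\subseteq N$ is finite with $|N\setminus S|\ge n_0$, then the restriction of $x$ to $S$ is group-linear or of Gram type.
\end{Thm}
For the limit matroid on $N=\NN$, the conclusion thus holds for every finite $S$. We first glue the standard forms of the blocks.

\subsection{Gluing the Blocks}

Call an array \emph{linear} if its locus is a linear subspace. The next lemma is due to Tyomkyn~\cite[Section~2]{T}. We include a short proof of the form we need.

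\begin{Lem}\label{Lem:linear}
Let $a,b\ge2$. After scaling its entries by constants, a linear $(a,b)$-array is generic in some $\calX_0(P,Q)$. The scaling is unique up to scalings of rows and columns.
\end{Lem}
\begin{proof}
Let $V_i$ and $U_j$ be the spaces of elements of the locus supported in row $i$ and in column $j$. They are uniform of dimensions $b$ and $a$. Let $\omega$ be the linear relation on a rectangular circuit $I\times J$. Its $i$-th row is orthogonal to $V_i$, so it does not depend on $I$ up to a scalar. Likewise its columns do not depend on $J$ up to scalars. Hence $\chi(i,k;j,l)=\omega_{ij}\omega_{kl}/\omega_{il}\omega_{kj}$ is the same for all rectangular circuits containing these entries. Multiply the entry $(i,j)$ by $\chi(i,1;j,1)$. Computing in a circuit containing the rows $1,i,k$ and the columns $1,j,l$, we see that now $\chi=1$. So every $\omega$ has rank one, all $V_i$ equal one space $Q$, and all $U_j$ equal one space $P$. The locus contains $\calX_0(P,Q)$, and has the same dimension. Uniqueness holds because only scalar diagonal matrices preserve $Q$.
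\end{proof}

In the next lemma, the standard forms of a linear array are those of Lemma~\ref{Lem:linear}. The description of the transitions in Theorem~\ref{Thm:unique} holds for them with $s=0$ and $\mu=0$.

\begin{Lem}\label{Lem:glue}
Let $x$ be a realization on the pairs of a finite set $N$ with $|N|\ge 6r+10$, whose blocks are all determinantal $(r,r)$-arrays, or all linear $(r,r)$-arrays. Let $N'$ arise from $N$ by deleting any $4r+6$ vertices. Then there are a sign $\varepsilon$, a space $P\subseteq K^{N'}$ of dimension $r-s$, and a matrix $y\in\calX_s(P,P)$ such that
\[
y_{ji}=\varepsilon y_{ij}\quad\text{and}\quad\cl(y_{ij})=\cl(x_{ij})\qquad\text{for }i\ne j .
\]
The blocks of $y$ are standard forms. In the linear case, $s=0$ and $y_{ij}\in K^\times x_{ij}$.
\end{Lem}
\begin{proof}
All auxiliary vertices below are taken from $N\setminus N'$, and are deleted after use.

\emph{A matrix of low rank.} By Theorem~\ref{Thm:unique} and its transpose, two standard forms of an array of size $(r+1)\times(r+2)$ or $(r+2)\times(r+1)$ differ by scalings of rows and columns and a translation in $P\otimes K^{J}+K^{I}\otimes Q$. Such a transformation extends to any block containing the array.

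Choose disjoint $(r+1)$-sets $I_0,J_0$, two more vertices $i_0,j_0$, and a standard form $y$ on $(I_0\cup i_0)\times(J_0\cup j_0)$. For each remaining vertex $i$, choose a standard form on $(I_0\cup i)\times(J_0\cup j_0)$ which agrees with $y$ on the common entries. For each remaining $j$, do the same on $(I_0\cup i_0)\times(J_0\cup j)$. This defines $y$ on $i\times J_0$ and on $I_0\times j$.

For $i\ne j$, choose a standard form on $(I_0\cup i)\times(J_0\cup j)$ which agrees with $y$ on $(I_0\cup i)\times J_0$. On $I_0\times(J_0\cup j)$, it differs from $y$ by a transformation which is trivial on $I_0\times J_0$. This transformation scales column $j$ and adds to it a vector of $P$, because $Q$ contains no coordinate vector. Correcting column $j$ accordingly, we obtain agreement on both subarrays, and we let this form define $y_{ij}$.

The space $P$ of this block is determined by $(I_0\cup i)\times J_0$ and projects isomorphically to a fixed subspace of $K^{I_0}$. So these spaces glue to one space $P$, and similarly for $Q$. Take bases $\xi_i$ of $P^\perp$ and $\eta_j$ of $Q^\perp$, each consisting of a coordinate vector plus a combination of $r-s$ fixed coordinate vectors from $I_0$, respectively $J_0$. The numbers $\xi_i^\top y\eta_j$ are defined for $i\neq j$. Their matrix has a non-zero $(s\times s)$-minor in $I_0\times J_0$, and every minor bordering it vanishes where it is defined. Choose each $y_{ii}$ to make the remaining bordering minor vanish. On the remaining vertices we then have $y\in\calX_s(P,Q)$. By dimension, each block of $y$ is generic in $\calX_s(P_I,Q_J)$, with $\dim P_I=\dim Q_J=r-s$.

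\emph{Symmetry.} The matrices $y_{I\times J}$ and $(y_{J\times I})^\top$ are standard forms of one block. Hence $y_{ji}=\lambda_{ij}y_{ij}+\mu_{ij}$ with constant coefficients, and $\lambda_{ij}\lambda_{kl}=\lambda_{il}\lambda_{kj}$ for distinct $i,j,k,l$. Using two auxiliary vertices $k,l$, we get $\lambda_{ij}=\rho_i\sigma_j$. Since $\lambda_{ij}\lambda_{ji}=1$, all products $\rho_i\sigma_i$ equal one sign $\varepsilon$. After multiplying row $i$ by $\rho_i$, we have $y_{ji}=\varepsilon y_{ij}+\mu_{ij}$ with new constants $\mu_{ij}=-\varepsilon\mu_{ji}$.

Theorem~\ref{Thm:unique} now gives $P_I=Q_I$ for all $(r+2)$-sets $I$, so $P=Q$. It also shows that $\xi^\top\mu\eta=0$ whenever $\xi,\eta\in P^\perp$ are supported on the two sides of a block. Form $\xi_i,\eta_j$ as before, using two further disjoint sets of $r$ auxiliary vertices. The equations $\xi_i^\top\mu\eta_j=0$ express $\mu$ on $N'$ as the off-diagonal part of a matrix $\hat\mu\in P\otimes K^{N'}+K^{N'}\otimes P$. The matrix $y+\frac\varepsilon2\hat\mu$ has the required properties.
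\end{proof}

\subsection{The Sign and the Diagonal}

\begin{Lem}\label{Lem:sign}
Let $\calT\subseteq\Omega^{\binom{[n]}2}$ be a linear space whose matroid is the $d$-dimensional rigidity matroid, with $n$ sufficiently large in terms of $d$. Let $a_i\in\Omega^r$ and $\varepsilon=\pm1$, and suppose $\calT$ lies in the image of
\[
\Phi\colon(\Omega^r)^n\to\Omega^{\binom{[n]}2},\qquad\Phi(w)_{ij}=a_i\cdot w_j+\varepsilon\,a_j\cdot w_i\quad(i<j).
\]
Then any $r$ of the $a_i$ are linearly independent, $\varepsilon=1$, and $\Phi^{-1}(\calT)=\bigoplus_ia_i^\perp$.
\end{Lem}
\begin{proof}
Regard $a$ and $w$ as $(n\times r)$-matrices, and let $U$ be the column space of $a$. The projection of $\calT$ to a block has codimension four and lies in $\calX_0(U_I,U_J)$. So the two are equal and $\dim U_I=r$. Proposition~\ref{Prop:X}(ii) gives the first claim.

If $\Phi(w)=0$, the matrix $aw^\top+\varepsilon wa^\top$ is diagonal. Pairing it with two vectors of $U^\perp$ whose supports meet exactly in $i$ shows that it is zero. Hence
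\[
\ker\Phi=\{(Ba_i)_i:B^\top=-\varepsilon B\},
\]
and the same holds with one vertex omitted. By \eqref{eq:BR}, the elements of $\calT$ supported on the edges at $i$ form a space of dimension $d$. Each is $\Phi(w)$ for a unique $w$ supported at $i$, so these $w_i$ form a hyperplane $\ell_i^\perp\subset\Omega^r$. Thus $M=\Phi^{-1}(\calT)$ contains $H=\bigoplus_i\ell_i^\perp$, and
\[
\dim M-\dim H=\dim\ker\Phi-\tbinom r2 .
\]
If $\varepsilon=1$, this is zero. Then $\ker\Phi\subseteq H=M$, which forces $\ell_i^\perp=a_i^\perp$.

Suppose $\varepsilon=-1$. Then $\dim M/H=r$. So the map $B\mapsto(\ell_i^\top Ba_i)_i$ on symmetric matrices has rank at most $r$. In other words, the matrices $\psi_i=\ell_ia_i^\top+a_i\ell_i^\top$ span a space of dimension at most $r$. Put $\omega_i=\ell_ia_i^\top-a_i\ell_i^\top$. Omitting the index $i$, we have the identity
\[
\omega_{\alpha\beta}\,\omega_{\gamma\delta}=\psi_{\alpha\delta}\psi_{\beta\gamma}-\psi_{\alpha\gamma}\psi_{\beta\delta}.
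\]
Hence the tensors $\omega_i\otimes\omega_i$ span a space of dimension at most $\binom{r+1}2$.

On the other hand, any $\binom{r+1}2$ of the $\omega_i$ span all skew matrices. Otherwise there is a skew matrix $B\ne0$ with $\ell_i^\top Ba_i=0$ for these $i$. Split them into sets $I,J$ of size at least $r$, and define $w\in H$ by $w_i=Ba_i$ on $I$, $w_j=-Ba_j$ on $J$, and zero elsewhere. Then $\Phi(w)\in\calT$ vanishes on $I\times J$ but not on all edges inside $I$. This is impossible, since $I\times J$ spans the complete graph on $I\cup J$ by \eqref{eq:BR}.

Put $\nu=\binom r2$. Every proper subspace contains boundedly many $\omega_i$, so for large $n$ we can greedily choose $2\nu-1$ of them such that any $\nu$ are independent. For each of them, some product of two linear forms vanishes on the others but not on it. So their tensor squares are independent, and $r(r-1)-1\le\binom{r+1}2$. This is false for $r\ge4$.
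\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:rigidity}]
We may assume that $N$ is finite. By Theorem~\ref{Thm:main}, every block is standard. Two blocks which differ by exchanging one vertex share a subarray to which Theorem~\ref{Thm:unique} or its transpose applies. Any two blocks are joined by such exchanges, so all blocks are of the same kind. Choose $N'\supseteq S$ as in Lemma~\ref{Lem:glue}.

\emph{Determinantal blocks.} Let $y$ and $\varepsilon$ be given by Lemma~\ref{Lem:glue}. If $\varepsilon=-1$, then $y+y^\top$ is diagonal of rank at most $4r$, and we delete the vertices with $y_{ii}\ne0$. This does no harm, as the case will be excluded. Now $y^\top=\varepsilon y$, and the image of $y$ modulo $P$ has rank $s$. So we can write
\begin{equation}\label{eq:gram}
y_{ij}=u_i^\top Cu_j+\alpha_i\cdot v_j+\varepsilon\,\alpha_j\cdot v_i\qquad\text{for all }i,j,
\end{equation}
where the $\alpha_i$ are the rows of a basis matrix of $P$, and $C=\varepsilon C^\top$ is an invertible $(s\times s)$-matrix over $K$. For $\varepsilon=1$ we take the identity.

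Let $\calT$ be the tangent space at $y$ to the locus of the entries above the diagonal. It consists of the vectors $(\partial y_{ij})_{i<j}$ for the $K$-derivations $\partial$ of $\Omega$, and it represents the matroid. By \eqref{eq:gram}, $\partial y=\Phi(w)$ with $a_i=(u_i,\alpha_i)$ and $w_i=(C\,\partial u_i,\partial v_i)$. Lemma~\ref{Lem:sign} gives $\varepsilon=1$ and $\partial y_{ii}=2a_i\cdot w_i=0$. Hence $c_i:=y_{ii}$ lies in $K$.

Since $a_i\ne0$, the point $(u_i,v_i)$ lies on a single component $Z_i$ of the quadric $u\cdot u+2\alpha_i\cdot v=c_i$. At a generic point of $\prod Z_i$, any $r$ of the $a_i$ are still independent. There the differential of \eqref{eq:gram} is the restriction of $\Phi$ to $\bigoplus a_i^\perp$, which has rank $d|N'|-\binom r2=\dim y$. So $y$ is the image of a generic point of $\prod Z_i$, and the realization is of Gram type.

\emph{Group-linear blocks.} The blocks $I\times J$ with $i\in I$ and $j\in J$ are joined by exchanges which keep $i$ and $j$. By Lemma~\ref{Lem:additive}(ii), the coordinates they provide for the edge $ij$ are additively related. Choose one of them, $y_e\in A_e$, for each edge $e$. By Lemma~\ref{Lem:additive}(i), every block of $y$ has a coset as locus.

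Let $\calT$ be the tangent space of $\loc(y)$ at $y$, translated to the Lie algebra of $\prod A_e$. Its projection to each block is defined over $K$. Let $\widetilde{\calT}\supseteq\calT$ be the intersection of the preimages of these projections. It is defined over $K$, and its generic point has linear arrays as blocks. Apply Lemma~\ref{Lem:glue} to this point, and proceed as for \eqref{eq:gram} with $s=0$. After scaling coordinates by constants, the projection $\calT'$ of $\calT$ to the remaining vertices lies in the image of $\Phi$, with all $a_i\in K^r$. Lemma~\ref{Lem:sign} shows that $\varepsilon=1$ and that $\calT'=\Phi(\bigoplus a_i^\perp)$, so $\calT'$ is defined over $K$.

Let $Z$ be the locus of the restriction of $y$ to $N'$. At every generic point, its translated tangent space is $\calT'$. Hence the addition map on $Z\times Z$ has generic rank $\dim Z$, and in characteristic zero its image has that dimension. Two independent generic points of $Z$ and their sum are therefore pairwise independent. By Lemma~\ref{Lem:stab}, $Z$ is a coset.

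Both conclusions pass from $N'$ to $S$.
\end{proof}

\end{document}
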